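# A Sharp Isolation Lemma for Multi-User MABs with User Dependent Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized policies that match $K$ users to $M$ channels are sensitive to ties between optimal matchings and to the gap between the two best matchings. We ask how much randomness in the mean rewards is needed to remove ties and open a gap. With $|E|$ allowed user-channel pairs, the isolation lemma asks for on the order of $|E|$ random levels per pair. We show that $O(\sqrt{K|E|}+K(M-K))$ levels suffice, and the underlying bound holds for arbitrary independent distributions. In particular, random weights from a range of size $O(\sqrt{K|E|})$ isolate a perfect matching in every simple bipartite graph with $K+K$ vertices that has one. This order is optimal at every edge density. When all pairs are allowed, the worst-case number of levels needed is $\Theta(K(\sqrt K+M-K))$.

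## I. Introduction

Radios that share a band without a controller have to settle on distinct channels by themselves. If channel quality depends on the user, they must learn a maximum weight matching. The difficulty of this task is governed by how well the best matching is separated from the others.

The policy of Magesh and Veeravalli [1] takes a lower bound on this separation as an input, and it has a separate routine for multiple optimal matchings. The guarantees in [2] are weaker in the presence of ties, and a footnote there suggests removing ties by small random biases. The policy in [3] needs no prior knowledge, but its regret bound is inversely proportional to the gap. In this work, we ask how likely ties and small gaps are when the means carry some independent randomness, whether it comes from the environment or from the users.

The standard answer is the isolation lemma of Mulmuley, Vazirani and Vazirani [4]. If each of $|E|$ weights is uniform on $N$ levels, the optimum is tied with probability at most $|E|/N$. The continuous version in [5] bounds the probability of a gap at most $\varepsilon$ by $2\phi\varepsilon|E|$ for densities bounded by $\phi$, and it is applied to matchings in [6]. For general set systems the order $|E|$ cannot be improved (see [7]). To our knowledge, it has also remained the best distribution-free bound for matchings. Work on derandomization such as [8] saves random bits but uses larger weights. The stability estimates in [9] concern Gaussian perturbations.

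We show that for perfect matchings the correct order is $\sqrt{K|E|}$. With all pairs allowed, $K^2$ becomes $K^{3/2}$. The full gain persists up to about $\sqrt K$ spare channels, and disappears when their number is comparable to $K$.

Both scales have precedents for i.i.d. costs. For exponential costs, the results in [10] imply that the gap to the best matching on a different set of channels is exponential with rate $K(M-K)$. The non-rigorous studies of near-optimal matchings in [11], [12] suggest the scale $K^{-3/2}$ for perfect matchings. Our upper bound assumes no symmetry, and it applies to every bipartite graph and to discrete weights.

The proof combines the threshold argument of [4] with conditioning on an optimal basis, an idea due to Karp [13] and to Dyer, Frieze and McDiarmid [14]. The lower bound uses the spanning tree carried by optimal dual prices, which appears for generic costs in [15]–[17], with a matrix-tree factor in [15]. The new ingredients are a count of short near-optimal cycles and a weighting of the trees that handles integer costs.

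## II. System Model

There are $K$ users and $M\ge K$ channels. Put
$$s=M-K,\qquad B=K(\sqrt K+s).$$
Let $E\subseteq[K]\times[M]$ be the set of allowed pairs. In [1] all pairs are allowed, and we call this the complete model. A matching $\mathbf a=(a_1,\dots,a_K)$ gives the users distinct allowed channels, and is also viewed as a subset of $E$. We assume that one exists. Its system reward is $\sum_j\mu_j(a_j)$, where $\mu_j(m)$ is the mean reward of user $j$ on channel $m$.

As in [1], let $J_1>J_2$ be the two largest distinct system rewards, and let
$$\Delta=\frac{J_1-J_2}{2M}.$$
List all matchings by decreasing system reward, and let $g$ be the difference between the first two, with $g=\infty$ if there is only one matching. Thus $g=0$ if there are multiple optimal matchings, and $g=J_1-J_2$ otherwise.

The proofs use costs $w_{(j,m)}=-\mu_j(m)$. Costs are *generic* if no nonempty signed sum of the costs of distinct pairs vanishes. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

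## III. Algorithm

The users can supply the randomness themselves, without communicating. Each user fixes a small random bias for each channel before learning begins. The only design question is the number $N$ of levels.

> **Algorithm 1: Private dithering for user $j$**
>
> **Input:** amplitude $\eta>0$ and failure probability $\delta$.
>
> 1. Set $N=\lceil 9B/\delta\rceil$.
> 2. For each channel $m$, draw $\xi_j(m)$ independently and uniformly from $\{0,\dots,N-1\}$.
> 3. Run the learning policy, adding $\eta\,\xi_j(m)/N$ to each collision-free reward recorded on channel $m$.

Section IV shows that this choice of $N$ suffices for all means. Section V shows that its order cannot be reduced.

## IV. Gap Analysis

We first describe the event that a given matching $\mathbf a$ is optimal. Its *exchange graph* has the channels as vertices. Each pair $e=(j,y)\in E\setminus\mathbf a$ gives an arc from $a_j$ to $y$, of length $w_e-w_{(j,a_j)}$. Every other matching is obtained by moving users along disjoint directed cycles and directed paths that end at unused channels. The cost changes by their total length.

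Partition the channels into classes. The first class consists of the channels from which an unused channel can be reached, and its roots are the unused channels. The other classes are the strongly connected components of the remainder, each rooted at its smallest channel. Every cycle, and every path to an unused channel, stays within one class, so we discard arcs between classes. None of this depends on the costs.

A *forest* $\tau$ chooses one outgoing arc at each non-root channel, so that following these arcs always leads to a root. Let $p_x$ be the length of the resulting path from $x$. For an arc $e$ from $x$ to $y$, define
$$r_e=\operatorname{length}(e)+p_y-p_x .$$
Then $r_e=0$ on $\tau$. For other arcs $r_e=w_e-t_e$, where $t_e$ depends only on the costs of the pairs in $\mathbf a\cup\tau$. For generic costs, let $\mathbf a^*$ be the optimal matching and $\tau^*$ its forest of shortest paths to the roots.

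**Lemma 1.** *For generic costs, $(\mathbf a^*,\tau^*)=(\mathbf a,\tau)$ if and only if $p_x>0$ for every used channel $x$ in the first class and $r_e>0$ for every arc $e\notin\tau$.*

*Proof.* A cycle has length $\sum r_e$, and a path from $x$ to a root has length $p_x+\sum r_e$. Under the stated conditions every exchange has positive cost and the paths of $\tau$ are shortest. Conversely, optimality gives $p_x\ge0$ in the first class and excludes negative cycles. The triangle inequality for shortest paths then gives $r_e\ge0$. Genericity makes the inequalities strict. ∎

**Theorem 1.** *Let the $\mu_j(m)$, $(j,m)\in E$, be independent real random variables, and let $\varepsilon\ge0$. Suppose that each of them lies in any given closed interval of length $\varepsilon$ with probability at most $q$. Then*
$$P(g\le\varepsilon)\le q\left(7\sqrt{K|E|}+2Ks\right)\le 9qB .$$

*Proof.* The second inequality follows from $|E|\le KM$ and $\sqrt M\le\sqrt K+s$.

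For the first, we may assume that the costs have densities. Indeed, adding independent noise uniform on $[0,\zeta]$ changes $g$ by at most $K\zeta$ and does not increase the concentration function $\varepsilon\mapsto\sup_xP(x\le w_e\le x+\varepsilon)$. This function is right-continuous, so the general case follows as $\zeta\downarrow0$. We may also assume $q\le1/6$, since otherwise the bound exceeds one.

The costs are now almost surely generic. The second-best matching $\mathbf b$ differs from $\mathbf a^*$ by a single path or cycle, because each component of the difference can be applied alone and has positive cost.

For $e\in E$, define $\theta_e\in[-\infty,\infty]$ by
$$w_e-\theta_e=\min_{\mathbf a\ni e}w(\mathbf a)-\min_{\mathbf a\not\ni e}w(\mathbf a).$$
The threshold $\theta_e$ does not depend on $w_e$, and $e\in\mathbf a^*$ exactly when $w_e<\theta_e$. The event
$$A_e=\{\theta_e<w_e\le\theta_e+\varepsilon\}$$
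has probability at most $q$ given the other costs. If $g\le\varepsilon$, then $A_e$ occurs for every $e\in\mathbf b\setminus\mathbf a^*$.

Let $\kappa_e$ be a median of $w_e$, and fix an integer $\ell\ge0$. We cover the event $\{g\le\varepsilon\}$ by four cases, with probabilities $P_1,\dots,P_4$.

**1) High thresholds:** some $e\in\mathbf b\setminus\mathbf a^*$ has $\theta_e\ge\kappa_e$.

Given such a threshold, $e$ belongs to $\mathbf a^*$ with probability at least $1/2$. Hence
$$P_1\le q\sum_eP(\theta_e\ge\kappa_e)\le2q\sum_eP(e\in\mathbf a^*)=2qK .$$

**2) Paths:** case 1 fails, and $\mathbf b$ contains a pair $e=(j,m)$ with $m$ unused by $\mathbf a^*$.

Let $F_e$ be the event that $\theta_e<\kappa_e$ and the best matching avoiding $e$ leaves $m$ unused. This event does not depend on $w_e$. Given $F_e$, we have $w_e>\theta_e$ with probability at least $1/2$, and then $\mathbf a^*$ leaves $m$ unused. Exactly $s$ channels are unused, so
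$$P_2\le q\sum_eP(F_e)\le2q\sum_{(j,m)\in E}P(m\text{ is unused by }\mathbf a^*)\le2qKs .$$

**3) Long cycles:** more than $\ell$ users move.

At least $\ell+1$ of the events $A_e$ occur. By Markov's inequality,
$$P_3\le\frac{q|E|}{\ell+1}.$$

**4) Short cycles:** case 1 fails, and the users move along a cycle with at most $\ell$ arcs.

Condition on $\mathbf a^*$, $\tau^*$ and the costs of their pairs. By Lemma 1, the costs of the remaining arcs are independent, each conditioned only on $w_e>t_e$.

The values $r_e$ on the cycle are nonnegative and sum to $g$. So each arc of the cycle outside $\tau^*$ satisfies
$$r_e\le\varepsilon\qquad\text{and}\qquad t_e<\kappa_e+\varepsilon, \tag{1}$$
where the second inequality follows from $t_e<w_e\le\theta_e+\varepsilon$. The conditioning determines $t_e$. If $t_e<\kappa_e+\varepsilon$, the original law of $w_e$ has mass at least $1/2-q\ge1/3$ above $t_e$. Thus the arcs outside $\tau^*$ satisfy (1) independently, each with conditional probability at most $3q$.

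A cycle has some number $k\ge1$ of arcs outside $\tau^*$. Deleting them leaves $k$ directed paths of $\tau^*$, and the list of these paths determines the cycle. Each channel has at most one outgoing forest arc. A path is therefore determined by its first channel, which is used, and its number of arcs, which lies in $\{0,\dots,\ell-1\}$. Hence there are at most $(K\ell)^k$ such cycles, and
$$P_4\le\min\Big\{1,\sum_{k\ge1}(3qK\ell)^k\Big\}\le6qK\ell .$$

Choose $\ell=\lfloor\sqrt{|E|/(6K)}\rfloor$. Since $K\le|E|$,
$$P(g\le\varepsilon)\le P_1+P_2+P_3+P_4\le q\left((2+2\sqrt6)\sqrt{K|E|}+2Ks\right),$$
and $2+2\sqrt6<7$. ∎

## V. Lower Bound

In this section the costs are independent and uniform on $\{0,\dots,N-1\}$, as in the original isolation lemma. Theorem 1 applies with $\varepsilon=0$ and $q=1/N$. We show that each of its two terms is attained in the complete model, and then combine complete blocks.

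**Lemma 2.** *In the complete model with $s\ge1$ and $N\ge40B$, we have $P(g=0)\ge Ks/(4N)$.*

*Proof.* For $e=(j,m)$, let $I_e$ be the event that both of the following hold:

- the best matching avoiding $e$ is unique and leaves $m$ unused;
- the best matching of the users other than $j$ to the channels other than $m$ is unique.

This event does not depend on $w_e$. On $I_e$, the threshold $\theta_e$ is the increase in optimal cost when user $j$ joins the problem without channel $m$. It is an integer in $[0,N-1]$, so $w_e=\theta_e$ with conditional probability $1/N$.

In that case there are exactly two optimal matchings. They differ by one path, and $e$ is one of its two end pairs. Hence
$$P(g=0)\ge\frac1{2N}\sum_eP(I_e).$$

Fix $j$. By Theorem 1, the full problem and the problem without user $j$ both have unique optima with probability at least $1-(9+11)B/N\ge1/2$. These optima then differ only by an alternating path starting at $j$, since any other component could be switched in one of them without increasing its cost. So the second optimum uses only channels of the first, and $I_{(j,m)}$ holds for all $s$ unused channels $m$. Thus $\sum_eP(I_e)\ge Ks/2$. ∎

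**Lemma 3.** *There are constants $n_0$ and $C_0$ such that, in the complete model with $K=M=n\ge n_0$ and $N\ge C_0n^{3/2}$, we have $P(g=0)\ge cn^{3/2}/N$.*

*Proof.* We show that, with probability at least $cn/N$, user $n$ takes part in a tie that involves only $O(\sqrt n)$ users. The constant $C_0$ is chosen last.

**1) Prices.** Set user $n$ aside, and let $w$ denote the costs of the other users. Let $\mathrm{OPT}_x$ be the least cost of matching them to the channels other than $x$, and let $U_x$ be the event that this optimum is unique. The *price vector* is $p_x=\mathrm{OPT}_x-\min_y\mathrm{OPT}_y$.

For any vector $p$, put $u_j=\min_x(w_{(j,x)}+p_x)$, and let $S_j$ be the set of minimizers. A *labelled tree* $\tau$ gives each $j<n$ a two-element set $\tau_j$ of channels, such that these sets are the edges of a spanning tree on the channels. It is *tight* if $\tau_j\subseteq S_j$ for all $j<n$.

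Every matching avoiding $x$ costs at least $\sum_{j<n}u_j-\sum_{y\ne x}p_y$. A tight tree attains this bound, by giving each user the endpoint farther from $x$. So if $\min p=0$ and a tight tree exists, then $p$ is the price vector. Moreover, the optimal matchings avoiding $x$ are exactly those with $a_j\in S_j$ for all $j<n$.

Conversely, the price vector always has a tight tree. To see this, add $2^{-i}$ to the cost of the $i$th pair, $i\ge1$. This makes the costs generic and preserves the sign of every nonzero signed sum. Take $(\mathbf a^*,\tau^*)$ for the perturbed costs. By Lemma 1, the path lengths in $\tau^*$ under the original costs satisfy $p\ge0$ and $r_e\ge0$. Hence $\tau^*$ is tight for $p$.

**2) Regularity of the prices.** We use the argument of [13]. Condition on this $(\mathbf a^*,\tau^*)$ and the costs of its $2(n-1)$ pairs. Those costs equal $u_j-p_x\ge0$. By Lemma 1, every other cost is uniform on an interval $\{t,\dots,N-1\}$ with $t\ge(u_j-p_x)^+$. Computing the expected sum of all costs in two ways gives
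$$\mathbb E\sum_{j<n}\sum_x(u_j-p_x)^+\le2(n-1)(N-1).$$
We have $p_{a_j^*}\le u_j$, and the unused channel has price zero. So with probability at least $0.9$,
$$\sum_{x,y}(p_x-p_y)^+\le20nN. \tag{2}$$

Call a pair cheap if its cost is at most $N/16$. By Chernoff and union bounds, the following hold with probability $1-o(1)$, uniformly in $N$. Every user and every channel has at least $n/32$ cheap pairs, and any $\lceil n/40\rceil$ users and $\lceil n/40\rceil$ channels span a cheap pair.

Now apply $p_{a_j^*}\le u_j\le w_{(j,y)}+p_y$ three times, starting from the unused channel. First, at least $n/32$ channels have price at most $N/16$. Next, fewer than $n/40$ channels have price above $N/8$. Finally, all $u_j$ with $j<n$, and all prices, are at most $3N/16$.

Call an integer vector $p$ *regular* if $\min p=0$, $\max p\le3N/16$, and (2) holds.

**3) A weighted spanning tree.** Let $V=\lceil N/4\rceil$. For regular $p$, define a measure on costs and labelled trees by
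$$\nu_p(w,\tau)=P(w)\prod_{j<n}\frac{\mathbf 1\{\tau_j\subseteq S_j,\ u_j<V\}}{|S_j|-1},$$
where a factor is zero if its indicator is zero. By part 1, it is supported on costs with price vector $p$.

Suppose that $w$ has price vector $p$, that all $u_j<V$, and that $U_x$ holds for some $x$, with optimum $\mathbf a$. Every tight tree has $a_j\in\tau_j$. Conversely, any choice of one arc from each $a_j$ into $S_j\setminus\{a_j\}$ gives a tight tree, because a cycle would give a second optimum. So there are $\prod_j(|S_j|-1)\ge1$ tight trees, and for such $w$,
$$\sum_\tau\nu_p(w,\tau)=P(w). \tag{3}$$
Theorem 1 gives $P(U_1)\ge1-7/C_0$. Together with part 2, this shows that the total masses satisfy
$$\sum_{p\text{ regular}}|\nu_p|\ge1/2. \tag{4}$$

Fix a regular $p$, and let $\bar\nu=\nu_p/|\nu_p|$. For real $v\in[0,V]$, put
$$G(v)=\prod_x\Big(1-\frac{(v-p_x)^+}N\Big),\qquad h_x(v)=\frac{\mathbf 1\{v\ge p_x\}}{N-v+p_x}.$$
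Note that $1/N\le h_x(v)\le2/N$ for $v\ge p_x$.

Consider one user with uniform costs, and an integer $0\le u<V$. We have $P(u_j\ge u)=G(u)$. Given this event, the equalities $w_{(j,x)}+p_x=u$ hold independently with probabilities $h_x(u)$. Since $1/(1+k)=\int_0^1(1-t)^k\,dt$, the expected value of this user's factor in $\nu_p$, for $\tau_j=\{x,y\}$, is
$$\begin{aligned}\Gamma(x,y)&=\sum_{u=0}^{V-1}G(u)h_x(u)h_y(u)\int_0^1\prod_{z\ne x,y}(1-th_z(u))\,dt\\&=\int_0^VG(v)h_x(v)h_y(v)\,dv .\end{aligned}\tag{5}$$
The second line uses $G(u+t)=G(u)\prod_z(1-th_z(u))$ and $h_x(u+t)=h_x(u)/(1-th_x(u))$ for $0\le t<1$. Thus under $\bar\nu$, a spanning tree has probability proportional to the product of $\Gamma$ over its edges.

Given $\tau$, the users are independent under $\bar\nu$. A channel $z\notin\tau_j$ belongs to $S_j$ with conditional probability at most $2/N$, because $h_z\le2/N$ and the factor $1/(|S_j|-1)$ decreases when $z$ is added.

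Let $d$ be the graph distance in $\tau$, and let $\sigma_x=\sum_zd(z,x)$. If $U_x$ fails, there is a cycle made of $k\ge1$ tree paths that are directed towards $x$ and avoid $x$, joined by $k$ such extra memberships of distinct users. There are $\sigma_x$ choices for each path. As in case 4 of Theorem 1,
$$\bar\nu(U_x\text{ fails}\mid\tau)\le\min\Big\{1,\sum_{k\ge1}(2\sigma_x/N)^k\Big\}\le4\sigma_x/N. \tag{6}$$

**4) The associated random walk.** Define $\Gamma(x,x)$ by the last integral in (5). The matrix $\Gamma$ is then positive semidefinite. Put
$$\lambda_x=\sum_y\Gamma(x,y),\quad Z=\sum_x\lambda_x,\quad\pi_x=\frac{\lambda_x}Z,\quad Q(x,y)=\frac{\Gamma(x,y)}{\lambda_x}.$$
Let $f_x=G(p_x)-G(V)\in(0,1]$. Since $G'=-G\sum_yh_y$, we have $f_x/N\le\lambda_x\le2f_x/N$.

By (2), at least $n/2$ channels satisfy $\sum_y(p_x-p_y)^+\le40N$, and hence $G(p_x)\ge e^{-80}$. Also $G(V)\le(15/16)^n$. Therefore
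$$Z\ge cn/N,\qquad\max_x\pi_x\le C/n. \tag{7}$$
From $\sum_yh_y\le2n/N$ we get
$$\Gamma(x,y)\ge\frac{\min(f_x,f_y)}{2nN}\ge\frac{N\lambda_x\lambda_y}{8n}.$$
So for an absolute constant $\beta>0$,
$$Q(x,y)\ge\beta\pi_y\quad\text{for all }x,y. \tag{8}$$

The bounds on $h$ also give $Q(x,x)\le2/|\{y:p_y\le p_x\}|$, so $\operatorname{tr}Q\le C\log n$. The eigenvalues of $Q$ are nonnegative, and by (8) all but one are at most $1-\beta$. For the stationary walk $X_0,X_1,\dots$ with transition matrix $Q$, it follows that
$$P(X_i=X_{i+t})\le\frac Cn\operatorname{tr}Q^t\le\frac Cn\left(1+(1-\beta)^{t-1}\log n\right).$$
Thus $X_0,\dots,X_L$ contains a repetition with probability at most $C(L^2+L\log n)/n$. Take $L_0=\lfloor c_0\sqrt n\rfloor$, with $c_0$ so small that this is at most $1/4$ for $L\le2L_0$.

The channels with $\pi_x<1/(8n)$ have total mass at most $1/8$. By Markov's inequality, they fill at least half of the walk with probability at most $1/4$. Hence for $L\le2L_0$,
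$$P\Big(X_0,\dots,X_L\text{ are distinct and }\sum_{i=0}^L\pi_{X_i}\ge\frac L{16n}\Big)\ge\frac12. \tag{9}$$

**5) Distances in the tree.** Let $\mathcal L=\operatorname{diag}(\lambda)-\Gamma$. Since $\Gamma$ is positive semidefinite and $\Gamma\mathbf 1=\lambda$, the Cauchy–Schwarz inequality gives $\Gamma\succeq\lambda\lambda^{\mathsf T}/Z$. Delete row and column $y$ from $\mathcal L$ and invert. The Sherman–Morrison formula yields
$$(\mathcal L_{-y})^{-1}\succeq\operatorname{diag}(1/\lambda_x)_{x\ne y}+\mathbf 1\mathbf 1^{\mathsf T}/\lambda_y. \tag{10}$$

Let $\omega=(x_0,\dots,x_L)$ be a simple path with $x_L=y$, and write $\pi(\omega)=\sum_i\pi_{x_i}$. The matrix-tree theorem states that the spanning forests rooted at a set $R$ have total weight $\det\mathcal L_{-R}$. Hence
$$\bar\nu(\omega\subseteq\tau)=\frac{\det\mathcal L_{-\omega}}{\det\mathcal L_{-y}}\prod_{i<L}\Gamma(x_i,x_{i+1}).$$
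By Jacobi's identity, the ratio is the principal minor of $(\mathcal L_{-y})^{-1}$ on $x_0,\dots,x_{L-1}$. By (10), it is at least $(\pi(\omega)/\pi_y)\prod_{i<L}\lambda_{x_i}^{-1}$. Therefore
$$\pi_{x_0}\pi_{x_L}\,\bar\nu(\omega\subseteq\tau)\ge\pi(\omega)\,P\big((X_0,\dots,X_L)=\omega\big). \tag{11}$$

Draw two channels from $\pi$, independently of each other and of $(w,\tau)$. Let $\mathcal G$ be the event that the tree path $\omega$ between them has at most $2L_0$ edges and satisfies $\pi(\omega)\ge L_0/(16n)$. Summing (11) over $L_0\le L\le2L_0$ and using (9) gives
$$\bar\nu(\mathcal G)\ge L_0^2/(32n)\ge c.$$

By Wilson's theorem [18], given $\omega$, the branch of the tree from any channel to $\omega$ is distributed as the loop erasure of the $Q$-walk stopped on $\omega$. By (8), its expected length is at most $1/(\beta\pi(\omega))$. So
$$\mathbb E_{\bar\nu}[d(x,y)\mid\mathcal G]\le C\sqrt n\quad\text{for all }x,y.$$
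By (6), each $U_x$ then fails with probability at most $C/C_0\le1/8$ given $\mathcal G$. With Markov's inequality, we obtain for all $x,y$,
$$\bar\nu\big(U_x,\ U_y,\ d(x,y)\le C\sqrt n\big)\ge c. \tag{12}$$

**6) The last user.** The costs of user $n$ are independent of $w$. For fixed regular $p$ and $x\ne y$, the first line of (5) gives
$$P(S_n=\{x,y\})\ge(1-2/N)^n\,\Gamma(x,y)\ge\Gamma(x,y)/2 .$$
We have $\sum_x\Gamma(x,x)\le(2/N)\operatorname{tr}Q\le C(\log n)/N$. By (7), the probabilities above therefore sum to at least $cn/N$.

If $S_n=\{x,y\}$ and $U_x,U_y$ hold, the full problem has exactly two optimal matchings. They differ at user $n$ and at the $d(x,y)$ users on the path from $x$ to $y$ in any tight tree.

Let $H_j$ be the event that there are exactly two optimal matchings and that they differ at no more than $C\sqrt n$ users, including $j$. Summing over $\{x,y\}$ and regular $p$, and using (3), (4) and (12), gives $P(H_n)\ge cn/N$. By symmetry this holds for every $H_j$. At most $C\sqrt n$ of these events occur together, so
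$$C\sqrt n\,P(g=0)\ge\sum_jP(H_j)\ge cn^2/N .\qquad∎$$

**Theorem 2.** *Let $N\ge1$, and let the means be independent and uniform on $N$ equally spaced values.*

*(a) If $K=M$ and $D$ is an integer with $2\le D\le K$, there is a set $E$ with $|E|\le KD$ for which*
$$P(g=0)\ge c\min\{1,K\sqrt D/N\}.$$

*(b) For all $2\le K\le M$, there is a set $E$ for which*
$$P(g=0)\ge c\min\{1,B/N\}.$$

*Proof.* We use disjoint complete blocks, and give each remaining user a single private channel. The blocks are independent, and a tie in any block gives $g=0$.

(a) Suppose first that $D<n_0$ or $N<C_0n_0^{3/2}$. A $2\times2$ block ties with probability at least $1/(2N-1)$, since its two matchings have i.i.d. costs taking $2N-1$ values. Then $\lfloor K/2\rfloor$ such blocks give probability at least $c\min\{1,K/N\}$, which suffices.

Otherwise, take the largest $n\le D$ with $C_0n^{3/2}\le N$, and use $\lfloor K/n\rfloor$ blocks of size $n\times n$. If $n=D$, Lemma 3 and independence give the claim. If $n<D$, then $N<C_0(n+1)^{3/2}$, and one block already ties with probability at least $c$.

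(b) If $s\le\sqrt K$, use (a) with $D=K$ and ignore the spare channels. Let $s>\sqrt K$. If $N<80$, a $1\times2$ block suffices. Otherwise consider the sequence
$$(k,t)=(1,1),(1,2),\dots,(1,s),(2,s),\dots,(K,s).$$
Along it $t\ge\sqrt k$, and $kt$ at most doubles at each step. Take the last term with $80kt\le N$, and apply Lemma 2 to a $k\times(k+t)$ block. The tie probability is at least $B/(8N)$ if this term is $(K,s)$, and at least $1/640$ otherwise. ∎

## VI. Regret Analysis

We return to the complete model and record what the two theorems give for the parameter $\Delta$.

**Corollary 1.** *If the means are independent with densities bounded by $\phi$, then with probability at least $1-\delta$ the optimal matching is unique and*
$$\Delta>\frac{\delta}{18\,\phi MB}.$$

*Proof.* Apply Theorem 1 with $\varepsilon=\delta/(9\phi B)$ and $q=\phi\varepsilon$. ∎

This value can serve as the input to the policy of [1], which samples each channel $1/(2\Delta^2)$ times per epoch. For $s=O(\sqrt K)$, that is $O(\phi^2K^5/\delta^2)$ samples, whereas the bound of [5] gives $O(\phi^2K^6/\delta^2)$.

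The regret bound $\tilde O(K^2M\log T/(J_1-J_2))$ of [3, Theorem 1] over a horizon $T$ becomes $\tilde O(\phi K^2MB\log T/\delta)$, with probability at least $1-\delta$ over the means. For $s=O(\sqrt K)$, this is smaller by a factor of order $\sqrt K$ than what [5] yields.

**Corollary 2.** *For arbitrary fixed means, with probability at least $1-\delta$, Algorithm 1 produces an instance with a unique optimal matching and $g\ge\eta/N$. That matching has original system reward at least $J_1-K\eta$.*

*Conversely, let $K\ge2$ and $\eta\le1/K$, and let $\delta$ be below an absolute constant. If uniform dithering on $N$ levels gives a unique optimum with probability at least $1-\delta$ for all means in $[0,1]$, then $N\ge cB/\delta$.*

*Proof.* For every $\varepsilon<\eta/N$, Theorem 1 applies to the dithered means with $q=1/N$. The dither adds between $0$ and $K\eta$ to each system reward. This proves the first part.

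For the converse, take $E$ from Theorem 2(b), and set the means to one on $E$ and zero elsewhere. The total dither of a matching is less than one, so every optimal matching lies in $E$. A tie then has probability at least $c\min\{1,B/N\}$. ∎

## VII. Conclusion

We have determined, up to constants, how many random levels are needed to isolate an optimal matching of users to channels. The answer is $K(\sqrt K+M-K)$ for worst-case means when all pairs are allowed, and $\sqrt{K|E|}$ for perfect matchings in worst-case bipartite graphs with $|E|\ge2K$ edges.

Two questions remain open. We have not shown that the term $K(M-K)$ is sharp when $E$ is required to be sparse. We also do not know whether the square-root bound holds for perfect matchings in non-bipartite graphs, where the forest of Lemma 1 is not available.
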